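\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CP}{{\mathbb{CP}}}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\PSH}{\operatorname{PSH}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\KE}{{\mathrm{KE}}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ocal}{\mathcal{O}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\renewcommand{\phi}{\varphi}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{prop}[theo]{{\sc Proposition}}

\title[Random zeros and K\"ahler--Einstein metrics]
{Random zeros, K\"ahler--Einstein metrics and K-stability}
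\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be an $m$-dimensional projective manifold which is either of
general type or Fano. We draw a section $s$ of $K_M^N$, respectively
$K_M^{-N}$, uniformly from the set where $\int_M|s|^{2/N}\le1$,
respectively $\int_M|s|^{-2/N}\ge1$. No metric is chosen. In the Fano case
we show that, for large $N$, this set has finite volume if $M$ is K-stable
and infinite volume if $M$ is not K-semistable. If $M$ is of general type
or is a K-stable Fano manifold, the normalized zero divisor of $s$
converges to the K\"ahler--Einstein current. Deviations have probability at
most $\exp(-CN^{m+1})$, and their rate function is the Ding functional.
K\"ahler--Einstein Fano manifolds with holomorphic vector fields are
covered after imposing a moment map constraint. The main step is an
estimate for the negative moments of a random section of an ample line
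bundle, whose critical exponent tends to the stability threshold $\delta$.
\end{abstract}

\maketitle

\section{Introduction}

In this article we obtain K\"ahler--Einstein metrics as limits of zero sets
of random holomorphic sections. For the Gaussian ensembles attached to a
positive Hermitian line bundle $(L,h)$ over an $m$-dimensional compact
manifold, the normalized zero divisor of a random section of $L^N$ tends to
the curvature form of $h$ \cite{SZ}. Shiffman, Zelditch and Zrebiec
\cite{SZZ} showed that a deviation of fixed size has probability at most
$e^{-CN^{m+1}}$. In those ensembles the zeros reproduce the metric that was
used to define them. We study ensembles that depend only on the complex
structure, and we show that their zeros select the K\"ahler--Einstein
metric, with the same bound on the exceptional probability. On a Fano
manifold, the existence of the ensemble is governed by K-stability.

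We first describe the ensembles; further background is in
\S\ref{background}. Let $M$ be a connected projective manifold of dimension
$m\ge1$. A section $s=f\,(dz_1\wedge\dots\wedge dz_m)^{\otimes\pm N}$ of
$K_M^{\pm N}$ determines a measure $|s|^{\pm2/N}$ on $M$, whose density in
the coordinates $z$ is $|f|^{\pm2/N}$. We set
\begin{equation}\label{ball}
B_N=\begin{cases}
\big\{s\in H^0(M,K_M^{N}):\int_M|s|^{2/N}\le1\big\}
 &\text{if $M$ is of general type},\\[4pt]
\big\{s\in H^0(M,K_M^{-N}):\int_M|s|^{-2/N}\ge1\big\}
 &\text{if $M$ is Fano}.
\end{cases}
\end{equation}
Both sets are star-shaped neighborhoods of $0$. The first is the unit ball
of the pseudonorm of Narasimhan and Simha \cite{NS}, and it is compact. The
second contains the whole line through any $s$ for which $|s|^{-2/N}$ is
not integrable. Whenever $B_N$ has finite Lebesgue measure, $\Prob_N$
denotes the uniform probability measure on it.

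We write $[Z_s]$ for the current of integration over the zero divisor of
$s$. A manifold of general type has a unique K\"ahler--Einstein current
$\om_\KE\in c_1(K_M)$, which is a K\"ahler form if $K_M$ is ample. A
K-stable Fano manifold has a unique K\"ahler--Einstein form
$\om_\KE\in c_1(K_M^{-1})$.

\begin{theo}\label{main}
Let $M$ be either a manifold of general type or a K-stable Fano manifold.
Then $B_N$ has finite volume for $N\gg0$, and for each weak neighborhood
$\ocal$ of $\om_\KE$ there is a constant $C_\ocal>0$ such that
$$\Prob_N\left\{s:\ \frac1N[Z_s]\notin\ocal\right\}\le
e^{-C_\ocal N^{m+1}}\qquad\forall\ N\gg0\,.$$
If $M$ is a Fano manifold which is not K-semistable, then $B_N$ has
infinite volume for $N\gg0$.
\end{theo}

Let $\mu_s$ denote the measure $|s|^{\pm2/N}$, normalized to have mass one.
Theorem~\ref{main} yields overcrowding and hole estimates. It also shows
that a single random section approximates the K\"ahler--Einstein volume
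form in the total variation norm $\|\cdot\|$.

\begin{cor}\label{volumes}
Suppose that $K_M$ is ample or that $M$ is a K-stable Fano manifold. Give
$M$ the metric $\om_\KE$, with normalized volume measure $\mu_\KE$. Let $U$
be an open set whose boundary has measure zero, and let $\ep>0$. There is
$C>0$ such that for $N\gg0$, outside a set of probability at most
$e^{-CN^{m+1}}$,
$$\left|\frac1N\vol_{2m-2}(Z_s\cap U)-m\vol_{2m}(U)\right|\le\ep
\qquad\text{and}\qquad\|\mu_s-\mu_\KE\|\le\ep\,.$$
In particular, the probability that $Z_s$ misses a given non-empty open set
has an upper bound of the form $e^{-CN^{m+1}}$ for $N\gg0$.
\end{cor}

The sets \eqref{ball} belong to a family defined for any big line bundle
$L$. Fix a smooth Hermitian metric $h$ on $L$, positively curved if $L$ is
ample, and a smooth positive volume form $\mu$ of mass one. For
$\beta\in\R$ and $s\in H^0(M,L^N)$, put
\begin{equation}\label{Fdef}
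u_s=\frac1N\log|s|^2_{h^N}\,,\qquad
F_\beta(u)=-\frac1\beta\log\int_Me^{-\beta u}\,d\mu\,,\qquad
F_0(u)=\int_Mu\,d\mu\,,
\end{equation}
and let $B_N^\beta=\{s:F_\beta(u_s)\le0\}$. We recover \eqref{ball} by
taking $(L,\beta)=(K_M,-1)$ or $(K_M^{-1},1)$, with $h$ induced by $\mu$.
We write $d_N=\dim H^0(M,L^N)$, and we normalize Lebesgue measure on
$H^0(M,L^N)$ by $\vol\{s:\sup u_s\le0\}=1$.

The sets $B_N^\beta$ increase with $\beta$. The exponent at which their
volume becomes infinite tends to the stability threshold $\delta(L)$ of
Fujita and Odaka \cite{FO}:

\begin{theo}\label{threshold}
Let $L$ be ample, and let $\beta_N=\sup\{\beta:\vol(B_N^\beta)<\infty\}$.
Then $$\lim_{N\to\infty}\beta_N=\delta(L)\,.$$
In particular, for $L=K_M^{-1}$ the limit exceeds $1$ if and only if $M$ is
K-stable.
\end{theo}

This has a purely algebraic form. Let $|L^N|$ be the complete linear
system, and let $W_j\subset|L^N|\times M^n$ be the incidence divisor
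$\{s(z_j)=0\}$.

\begin{cor}\label{klt}
Let $L$ be ample. For $N\gg0$, let $n_N$ be the least $n$ such that the
pair $\big(|L^N|\times M^n,\ \frac{d_N}n(W_1+\dots+W_n)\big)$ is klt. Then
$Nd_N/n_N\to\delta(L)$.
\end{cor}

Below the threshold we find the exact exponential rates. Let $\om$ be the
Chern form of $h$, and let $\tcal$ be the space of closed positive currents
$\om+dd^cu$ in $c_1(L)$, with the weak topology. The \emph{Ding functional}
is
$$D_\beta(\om+dd^cu)=F_\beta(u)-E(u)\,,$$
where $E$ is the Monge--Amp\`ere energy. We set $D_\beta=+\infty$ when
$E(u)=-\infty$.

\begin{theo}\label{ldp}
Suppose that $L$ is big and $\beta\le0$, or that $L$ is ample and
$0<\beta<\delta(L)$. Then $D_\beta$ has compact sublevel sets and a finite
minimum, and
$$\lim_{N\to\infty}\frac1{Nd_N}\log\vol(B_N^\beta)=-\min D_\beta\,.$$
If $s$ is uniformly distributed in $B_N^\beta$, then $\frac1N[Z_s]$
satisfies a large deviation principle on $\tcal$ with speed $Nd_N$ and rate
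function $D_\beta-\min D_\beta$.
\end{theo}

For example, let $K_M$ be trivial, let $L$ be ample, and let $\mu$ be given
by a holomorphic volume form. Then $B^0_N$ is independent of $h$ up to
dilation, and the zeros converge to the minimizer of $D_0$, which is the
Ricci-flat metric in $c_1(L)$.

If a Fano manifold has holomorphic vector fields, then $B_N$ is invariant
under the non-compact group $G=\operatorname{Aut}^0(M)$, and we must break
this symmetry. We use the moment map constraint of Andreasson, Berman and
Svensson \cite{ABS}. Let $\Gamma\subset G$ be a maximal compact subgroup,
and let $\mu$ be $\Gamma$-invariant with positive Ricci form. Let $\Lambda$
be the space of Hamiltonians of $\Lie\Gamma$ with respect to this form,
normalized to have $\mu$-mean zero. For a measure $\nu$, we define
$b(\nu)\in\Lambda$ by
\begin{equation}\label{bdef}
\int_M\theta\,d\nu=\int_M\theta\,b(\nu)\,d\mu\qquad\forall\
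\theta\in\Lambda\,,
\end{equation}
and we let $|b(\nu)|$ denote its supremum norm.

\begin{theo}\label{aut}
Let $M$ be any Fano manifold which admits a K\"ahler--Einstein metric, and
let $\om_\KE\in c_1(K_M^{-1})$ be the unique one with $b(\mu_\KE)=0$. Let
$\ocal$ be a weak neighborhood of $\om_\KE$. For every sufficiently small
$\eta>0$ there is $C>0$ such that, for $N\gg0$, the set
$$B_N(\eta)=\left\{s\in B_N:\ \textstyle\int_M|s|^{-2/N}<\infty,\
|b(\mu_s)|\le\eta\right\}$$
has finite positive volume, and a uniformly distributed $s\in B_N(\eta)$
satisfies $\frac1N[Z_s]\in\ocal$ with probability at least
$1-e^{-CN^{m+1}}$.
\end{theo}

The constraint amounts to a choice of coordinates, since every $s$ with
$\int|s|^{-2/N}<\infty$ has a $G$-translate with $b(\mu_s)=0$; see
\S\ref{s-aut}. For $M=\CP^m$, the theorem concerns hypersurfaces of degree
$(m+1)N$, and the limit is the Fubini--Study metric.

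We now place these results among earlier ones. Large deviation principles
for Gaussian zeros in dimension one go back to Zeitouni and Zelditch
\cite{ZZ}. Hole events on Riemann surfaces are studied in \cite{DGW,WX},
and the estimates of \cite{SZZ} are extended to non-compact manifolds in
\cite{DLM}. Polynomials in one variable drawn from the unit ball of the
Mahler measure, an analogue of our case $\beta=0$, are studied in
\cite{CV,SY}.

The closest work is Berman's probabilistic approach to K\"ahler--Einstein
metrics \cite{Be1,Be2}. The idea that a canonical ensemble should produce
the metric, and that the finiteness of its mass should be a stability
condition, is due to him. His random objects are configurations of $d_N$
\emph{points}, weighted by a power of a Slater determinant, and his rate
function is the Mabuchi functional. He proved convergence on manifolds of
general type. For Fano manifolds, his uniform stability condition implies
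K-stability \cite{FO}, while the converse and the convergence appear as
conjectures in \cite{ABS,XZ}. We neither use nor prove those conjectures.
Our random object is one \emph{divisor}, the limit is the K\"ahler form
itself, and the rate function is Ding's. The deterministic approximation by
balanced metrics, and its relation to $\delta(L)$, is treated in
\cite{BBGZ,RTZ,Zh}. We rely on the variational theory developed there, and
do not claim a new proof of the existence of K\"ahler--Einstein metrics.

The case $\beta\le0$ is a fairly direct consequence of the theorem of
Berman and Boucksom \cite{BB} on volumes of balls. The difficulty lies in
the case $\beta>0$. For $L$ ample, let $\sigma_N$ be the invariant
probability measure on the $L^2$ unit sphere of $H^0(M,L^N)$. It induces
the same law on divisors as the Gaussian measure of \cite{SZZ}. In polar
coordinates,
\begin{equation}\label{polar}
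\vol(B_N^\beta)=\vol\{\|s\|_{L^2}\le1\}\int
\left(\int_M|s|_{h^N}^{-2\beta/N}\,d\mu\right)^{Nd_N/\beta}d\sigma_N(s)\,.
\end{equation}
The deviation bound for $\int_M|u_s|$ in \cite[Lemma~1.6]{SZZ} must
therefore be replaced by one for $\int_Me^{-\beta u_s}$. This bound has to
hold for arbitrarily large deviations with $N$ fixed, and the constant in
its exponent has to beat the power $Nd_N/\beta$ in \eqref{polar}.

\begin{lem}\label{key}
Let $L$ be ample and let $0<\beta<\delta(L)$. There are positive constants
$c$, $C$, $N_0$ such that for all $N\ge N_0$ and all $t\ge0$,
$$\sigma_N\left\{s:\ \int_M|s|_{h^N}^{-2\beta/N}\,d\mu\ge e^{\beta t}\right\}
\le e^{-Nd_N[(1+c)t-C]}\,.$$
\end{lem}

By \eqref{polar} and Theorem~\ref{threshold}, the conclusion is false for
$\beta>\delta(L)$. To prove the lemma, we truncate $u_s$ at a depth $\tau$
adapted to $s$, and we majorize the result by a Bergman potential from a
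\emph{fixed} power of $L$. Only $e^{C\tau}$ majorants are needed, whatever
the value of $N$. The sections lying below a given majorant form a convex
body, whose volume we bound by the energy of the majorant. An entropy
inequality shows that this energy is at most about $-(1+c)t-c\tau$, so the
sum over all depths and majorants converges.

Two questions are left open. We do not decide whether $B_N$ has finite
volume when $M$ is strictly K-semistable, and we do not identify the local
statistics of $Z_s$ at the scale $1/\sqrt N$.

\section{Background}\label{background}

We collect here the results that we quote. The line bundle $L$ is big, and
$dd^c=\frac i{2\pi}\partial\bar\partial$, so that
$\om+dd^cu_s=\frac1N[Z_s]$. The ratio $d_N/N^m$ has a positive limit.

Let $\PSH$ be the set of $\om$-plurisubharmonic functions, with the $L^1$
topology; see \cite{GZ}. For continuous $\phi$, the function
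$u\mapsto\sup_M(u-\phi)$ is continuous on $\PSH$. The sets
$\{a\le\sup u\le a'\}$ are compact, and $u\mapsto\om+dd^cu$ maps
$\{\sup u=0\}$ homeomorphically onto $\tcal$. There are $\alpha,C>0$ such
that
\begin{equation}\label{skoda}
\int_Me^{-\alpha(u-\sup u)}\,d\mu\le C\qquad\forall\ u\in\PSH\,.
\end{equation}
For continuous $\phi$, let $P\phi$ be the largest element of $\PSH$ lying
below $\phi$.

The Monge--Amp\`ere energy $E:\PSH\to[-\infty,\infty)$ is normalized by
$E(P0)=0$ and $E(u+a)=E(u)+a$ for $a\in\R$. It is increasing and upper
semicontinuous \cite{BBGZ}. Hence it is continuous along decreasing
sequences, and $E(u)\le\sup u$. We let $\ecal^1=\{E>-\infty\}$; this set
contains all the functions $P\phi$. On $\ecal^1$ the energy is strictly
increasing, since for $u\le v$ the difference $E(v)-E(u)$ is the distance
from $u$ to $v$ in the metric of \cite{DDL}.

\begin{prop}\label{BB} {\rm\cite[Theorem A]{BB}}
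For every continuous function $\phi$ on $M$,
$$\lim_{N\to\infty}\frac1{Nd_N}\log\vol\{s:u_s\le\phi\}=E(P\phi)\,.$$
\end{prop}

The functional $F_\beta$ decreases with $\beta$, and it satisfies
$F_\beta(u+a)=F_\beta(u)+a$ and $F_\beta(u)\le\sup u$. If $\beta\le0$, then
also $F_\beta(u)\ge\int u\,d\mu\ge\sup u-C$. When $F_\beta(u)$ is finite, we
let $\mu_u$ be the probability measure proportional to $e^{-\beta u}\mu$.
We also denote it by $\mu_T$, where $T=\om+dd^cu$, and we put
$\mu_s=\mu_{u_s}$.

\begin{prop}\label{cont}
Suppose that $\beta\le0$ or that $L$ is ample. If $u_j\to u$ in $\PSH$ and
$u\in\ecal^1$, then $F_\beta(u)$ is finite, $F_\beta(u_j)\to F_\beta(u)$,
and $\|\mu_{u_j}-\mu_u\|\to0$.
\end{prop}

For $\beta\le0$ this holds because the $u_j$ are uniformly bounded above.
If $L$ is ample, functions in $\ecal^1$ have zero Lelong numbers, so all
powers of $e^{-u}$ are integrable by Skoda's theorem \cite{GZ}. For
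$\beta>0$, the theorem of Demailly and Koll\'ar \cite[Theorem 0.2]{DK} then
gives $e^{-\beta u_j}\to e^{-\beta u}$ in $L^1$.

For $(L,\beta)=(K_M,-1)$ or $(K_M^{-1},1)$, with $h$ induced by $\mu$, the
minimizers of the Ding functional are identified in \cite{BBGZ}. If $M$ is
of general type, $\om_\KE$ is the unique minimizer of $D_{-1}$. If $M$ is
Fano, the minimizers of $D_1$ are exactly the K\"ahler--Einstein forms, and
they make up at most one $G$-orbit \cite{BM}.

Now let $L$ be ample. Let $\hcal$ be the set of smooth $\psi$ with
$\om+dd^c\psi>0$, and put $\MA(\psi)=(\om+dd^c\psi)^m/\int_M\om^m$. The
differential of $E$ at $\psi\in\hcal$ is $\MA(\psi)$. We define the $L^2$
norm on $H^0(M,L^N)$ by $h^N$ and $\MA(0)$. For an orthonormal basis
$\{S_j\}$, the function $\Pi_N=\sum|S_j|^2_{h^N}$ satisfies
\begin{equation}\label{tcz}
\Pi_N/d_N\to1\quad\text{in }C^2(M)\,,
\end{equation}
by the Tian--Catlin--Zelditch expansion \cite{Ze}. Thus for $N\gg0$,
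\begin{equation}\label{norms}
\|s\|_{L^2}^2\le\sup|s|^2_{h^N}\le2d_N\|s\|_{L^2}^2\,,\qquad
1\le\vol\{\|s\|_{L^2}\le1\}\le(2d_N)^{d_N}.
\end{equation}

For a prime divisor $Y$ on a smooth birational model $\pi:M'\to M$, let
$A(Y)=1+\operatorname{ord}_YK_{M'/M}$. The stability threshold is
\begin{equation}\label{delta}
\delta(L)=\lim_{N\to\infty}\delta_N(L)\,,\qquad
\delta_N(L)=\inf\frac{Nd_N\,A(Y)}{\sum_j\operatorname{ord}_Y\pi^*S_j}\,,
\end{equation}
where the infimum runs over all $Y$ and all bases $\{S_j\}$ of $H^0(M,L^N)$.
The limit exists and is positive \cite{FO,BJ}. A Fano manifold is
K-semistable if and only if $\delta(K_M^{-1})\ge1$. It is K-stable if and
only if $\delta(K_M^{-1})>1$, and this is equivalent to the existence of a
unique K\"ahler--Einstein metric in $c_1(M)$ \cite{FO,BJ,CDS,Ti,BBJ}.

Let $\pcal$ be the set of probability measures with bounded density
relative to $\mu$. For $\nu\in\pcal$, put
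$$\Ent(\nu)=\int_M\log\frac{d\nu}{d\mu}\,d\nu\,,\qquad
E^*(\nu)=\sup_{\psi\in\hcal}\Big(E(\psi)-\int_M\psi\,d\nu\Big).$$
The entropy is convex and non-negative, and Jensen's inequality gives
\begin{equation}\label{gibbs}
\int_Mf\,d\nu\le\Ent(\nu)+\log\int_Me^f\,d\mu\,,\qquad f\in L^1(\mu)\,.
\end{equation}
Zhang \cite[Theorem 2.2]{Zh} proved that
$\sup_{\psi\in\hcal}\int e^{-\la(\psi-E(\psi))}d\mu<\infty$ whenever
$0<\la<\delta(L)$. By \eqref{gibbs}, it follows that
\begin{equation}\label{zhang}
\la E^*(\nu)\le\Ent(\nu)+C_\la\qquad\text{for }\ \nu\in\pcal,\quad
0<\la<\delta(L)\,.
\end{equation}

\section{Large deviations of negative moments}\label{s-moments}

In this section $L$ is ample. We let $\Lambda$ be any finite-dimensional
space of smooth real functions of $\mu$-mean zero, and we define $b(\nu)$
by \eqref{bdef}. The case $\Lambda=0$, where $b\equiv0$, suffices for all
our results except Theorem~\ref{aut}.

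\begin{theo}\label{tail}
Let $0<\beta<\la$, and suppose that for some constant $C_\la$,
\begin{equation}\label{hyp}
\la E^*(\nu)\le\Ent(\nu)+C_\la\qquad\text{for all }\nu\in\pcal\text{ with }
b(\nu)=0\,.
\end{equation}
Then there are positive constants $\eta_0$, $c$, $C$, $N_0$ such that for
all $N\ge N_0$ and $t\ge0$, the set
$$X_{N,t}=\big\{s:\ -1\le\sup u_s\le0,\ \ -\infty<F_\beta(u_s)\le-t,\ \
|b(\mu_s)|\le\eta_0\big\}$$
has volume at most $e^{-Nd_N[(1+c)t-C]}$.
\end{theo}

The proof needs two lemmas, which we give first.

\subsection{A uniform volume estimate}

Proposition~\ref{BB} concerns one fixed weight. We need an upper bound
which holds for all weights at once. It follows from John's ellipsoid
theorem and the convexity argument of \cite[Lemma 7.7]{BBGZ}.

\begin{lem}\label{john}
For each $\ep\in(0,1)$ there is $N_0$ such that for all $N\ge N_0$ and all
$\psi\in\hcal$ with $\psi\le0$,
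$$\vol\{s:u_s\le\psi\}\le e^{Nd_N[(1-\ep)E(\psi)+1]}\,.$$
\end{lem}

\begin{proof}
Write $d=d_N$ and $\phi_0=\frac1N\log\Pi_N$. By \eqref{tcz} we can choose
$N_0$ so that for $N\ge N_0$, the bundle $L^N$ is very ample, \eqref{norms}
holds, and
\begin{equation}\label{N0}
\phi_0\ge0\,,\qquad 2\log(2d)\le N\,,\qquad
\frac{\MA(\phi_0)}{\Pi_N}\le\frac{\MA(0)}{(1-\ep)d}\,.
\end{equation}

The set $Q=\{s:u_s\le\psi\}$ is the unit ball of a complex norm. Its John
ellipsoid $Q_0$ satisfies $Q_0\subset Q\subset\sqrt{2d}\,Q_0$. By
uniqueness, $Q_0$ is invariant under the circle, and so it is Hermitian.
Choose an orthonormal basis $\{S_j\}$ along its principal axes, and let
$e^{Na_j/2}$ be the lengths of the semi-axes. Since $\psi\le0$, the set $Q$
lies in the $L^2$ unit ball, and hence $a_j\le0$. Put
$$\phi_t=\frac1N\log\sum_{j=1}^de^{tNa_j}|S_j|^2_{h^N}\in\hcal\,.$$
Then $\phi_1=\sup_{s\in Q_0}u_s\le\psi$. The function
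$(\zeta,z)\mapsto\phi_{\operatorname{Re}\zeta}(z)$ is
$\om$-plurisubharmonic, so $t\mapsto E(\phi_t)$ is convex. Comparing it
with its tangent at $t=0$, and using \eqref{N0} and $a_j\le0$, we get
$$E(\psi)\ge E(\phi_1)\ge E(\phi_0)+
\int_M\frac{\sum a_j|S_j|^2_{h^N}}{\Pi_N}\,\MA(\phi_0)
\ge\frac1{(1-\ep)d}\sum_ja_j\,.$$
By \eqref{norms} and \eqref{N0},
$$\vol(Q)\le(2d)^d\vol(Q_0)\le(2d)^{2d}e^{N\sum a_j}
\le e^{Nd[(1-\ep)E(\psi)+1]}\,.$$
\end{proof}

\subsection{A small family of majorants}

The next lemma discretizes Demailly's approximation \cite{De}. The integral
bound in \eqref{bergman} is used in a similar way in \cite{DK,Zh}. What
matters here is that the number of approximants grows only exponentially
with the depth.

\begin{lem}\label{net}
For each $\ep>0$ there is $C_\ep>0$ with the following property. For every
$\tau\ge1$ there is a set $\Psi_\tau\subset\hcal$ of at most
$e^{C_\ep\tau}$ non-positive functions such that, whenever $w\in\PSH$ and
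$-\tau\le w\le0$, some $\psi\in\Psi_\tau$ satisfies $w\le\psi+C_\ep$ and
\begin{equation}\label{close}
\int_M\psi\,d\nu\le\int_Mw\,d\nu+\ep\big(\tau+\Ent(\nu)\big)+C_\ep
\qquad\forall\ \nu\in\pcal\,.
\end{equation}
\end{lem}

\begin{proof}
We use the following standard form of the Ohsawa--Takegoshi theorem
\cite{De}. There are an integer $\ell\ge1$ and a constant $C_0$ such that
for all $k\ge1$, all bounded $w\in\PSH$ and all $z\in M$, there is
$S\in H^0(M,L^{k+\ell})$ with
\begin{equation}\label{OT}
|S(z)|^2=1\,,\qquad\int_M|S|^2e^{-kw}\,d\mu\le C_0e^{-kw(z)}\,.
\end{equation}
(One extends from $z$ to a coordinate ball, cuts off, and corrects by
H\"ormander's estimate with a logarithmic pole at $z$. The factor $L^\ell$
supplies the curvature for the last step.) Fix $k$ so that $q=k+\ell$
satisfies $\ell/q\le\ep$ and $L^q$ is very ample. Fix a basis of
$H^0(M,L^q)$ which is orthonormal for $\int|S|^2d\mu$.

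Let $H_w$ be the matrix of the Hermitian form $\int|S|^2e^{-kw}d\mu$ in
this basis. Then $I\le H_w\le e^{k\tau}I$. Rounding the real and imaginary
parts of its entries to multiples of $1/(4d_q)$, we obtain a Hermitian
matrix $H$ within $\frac12$ of $H_w$ in operator norm. Hence
$\frac12H_w\le H\le2H_w$. As $w$ varies, at most
$(11d_qe^{k\tau})^{d_q^2}\le e^{C_\ep\tau}$ matrices $H$ occur.

Let $\Pi_H(z)=\sup\{|S(z)|^2:H(S,S)\le1\}$, which is the sum of the squared
norms at $z$ of an $H$-orthonormal basis. We have
$\frac12\Pi_{H_w}\le\Pi_H\le2\Pi_{H_w}$ and
$\int\Pi_{H_w}e^{-kw}d\mu=d_q$. With $C_1=2\sup\Pi_I\ge1$, it follows from
\eqref{OT} and $H_w\ge I$ that
\begin{equation}\label{bergman}
\frac{e^{kw}}{2C_0}\le\Pi_H\le C_1\,,\qquad
\int_M\Pi_He^{-kw}\,d\mu\le2d_q\,.
\end{equation}
Let $\Psi_\tau$ consist of the functions $\psi=\frac1q\log(\Pi_H/C_1)$. They
belong to $\hcal$ and are non-positive. Since $w\le0$, the first inequality
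of \eqref{bergman} gives $w\le\frac kqw\le\psi+C_\ep$. Applying
\eqref{gibbs} to $f=q\psi-kw$ and using the last inequality of
\eqref{bergman}, we obtain
$$\int_M\psi\,d\nu\le\frac kq\int_Mw\,d\nu+\frac{\Ent(\nu)+\log(2d_q)}q\,.$$
Since $\frac kqw\le w+\frac\ell q\tau$, this implies \eqref{close}.
\end{proof}

\subsection{Proof of Theorem \ref{tail}}

We begin by fixing constants. We may assume that $\alpha\le\beta$ in
\eqref{skoda}. Choose $C_\Lambda\ge1$ with $|b(\nu)|\le C_\Lambda\|\nu\|$
for all signed measures $\nu$, and put
$$\rho=\Big(1-\frac\beta\la\Big)\frac\alpha\beta\in(0,1)\,,\qquad
\kappa=\frac\rho4\,,\qquad\eta_0=\frac\kappa{5C_\Lambda}\,.$$
All constants below are independent of $N$, $t$, $s$ and $\tau$.

Let $s\in X_{N,t}$. Write $u=u_s$ and $t_s=-F_\beta(u)\ge t$, so that
$\mu_s=e^{-\beta(u+t_s)}\mu$.

\smallskip\noindent\emph{Step 1: choice of the depth.}
For $j\ge1$, let $U_j=\{-j<u\le-j+1\}$ and $p_j=\mu_s(U_j)$, so that
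$\sum p_j=1$. Let $j_0\ge1$ be the least integer with
$\sum_{j>j_0}p_j\le\eta_0$. Then $\sum_{j\ge j_0}p_j>\eta_0$. Since
$\sum_{j\ge1}\frac1{j(j+1)}=1$, there is an integer $\tau\ge j_0$ with
$$p_\tau\ge\frac{\eta_0}{\tau(\tau+1)}\,,\qquad
\mu_s\{u>-\tau\}\ge1-\eta_0\,.$$
We give the layer $U_\tau$ a definite weight by forming the mixture of
conditional measures
$$\nu'=(1-\eta_0)\,\mu_s(\,\cdot\mid u>-\tau)
+\eta_0\,\mu_s(\,\cdot\mid U_\tau)\,.$$
This measure belongs to $\pcal$ and is carried by $\{u>-\tau\}$. It
satisfies $\nu'\le3\tau^2\mu_s$ and $\|\nu'-\mu_s\|\le4\eta_0$. The latter
bound gives
\begin{equation}\label{bsmall}
|b(\nu')|\le\eta_0+4C_\Lambda\eta_0\le\kappa\,.
\end{equation}

\smallskip\noindent\emph{Step 2: an entropy estimate.}
Let $y=-\int u\,d\nu'$, so that $\eta_0(\tau-1)\le y\le\tau$. We have
\begin{equation}\label{ent}
\alpha y-C\le\Ent(\nu')\le\beta(y-t_s)+\log(3\tau^2)\,.
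\end{equation}
The upper bound follows from $\nu'\le3\tau^2\mu_s$. The lower bound follows
from \eqref{gibbs} with $f=-\alpha u$, together with \eqref{skoda} and
$\sup u\ge-1$.

By \eqref{ent}, $y-t_s\ge\frac\alpha\beta y-C\log(3\tau^2)$. In particular
$y\ge t-C\log(3\tau^2)$. Using the upper bound in \eqref{ent} once more,
and then averaging our two lower bounds for $y$, we find
\begin{align}
y-\frac1\la\Ent(\nu')
&\ge t_s+\Big(1-\frac\beta\la\Big)(y-t_s)-C\log(3\tau^2)\notag\\
&\ge t+\rho y-C\log(3\tau^2)\notag\\
&\ge\Big(1+\frac\rho2\Big)t+\frac{\rho\eta_0}4\,\tau-C\,.\label{gain}
\end{align}
In the last line, half of the term linear in $\tau$ absorbed the logarithm.

\smallskip\noindent\emph{Step 3: the energy of the majorant.}
In order to apply \eqref{hyp}, we replace $\nu'$ by
$$\nu=\frac{\nu'+\big(\kappa-b(\nu')\big)\mu}{1+\kappa}\,.$$
By \eqref{bsmall}, $0\le\kappa-b(\nu')\le2\kappa$. Since $b(\mu)=0$ and
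$b(\theta\mu)=\theta$ for $\theta\in\Lambda$, we have $\nu\in\pcal$ and
$b(\nu)=0$. Let $w=\max(u,-\tau)$. Then $w\le0$, and $w=u$ almost
everywhere for $\nu'$. Together with the convexity of the entropy, this
gives
\begin{equation}\label{nu}
\int_Mw\,d\nu\le-\frac y{1+\kappa}\,,\qquad
\Ent(\nu)\le\frac{\Ent(\nu')}{1+\kappa}+\log2\,.
\end{equation}
By \eqref{ent} we also have
$\Ent(\nu)\le\beta\tau+\log(6\tau^2)\le(\beta+2)\tau$.

Let $\ep\in(0,1)$, and let $\psi\in\Psi_\tau$ be the function which
Lemma~\ref{net} assigns to $w$. By \eqref{hyp}, \eqref{close}, \eqref{nu}
and \eqref{gain},
\begin{align*}
E(\psi)&\le\int_M\psi\,d\nu+E^*(\nu)
\le\int_Mw\,d\nu+\frac1\la\Ent(\nu)+\ep(\beta+3)\tau+C'_\ep\\
&\le-\frac{1+\rho/2}{1+\rho/4}\,t
-\Big(\frac{\rho\eta_0}{5}-\ep(\beta+3)\Big)\tau+C''_\ep\,.
\end{align*}
We now fix $\ep$ so small that, for some $c>0$, this implies
\begin{equation}\label{energy}
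(1-\ep)E(\psi)\le-(1+c)t-c\tau+C\,.
\end{equation}

\smallskip\noindent\emph{Step 4: summation.}
We have shown that every $s\in X_{N,t}$ satisfies $u_s\le\psi+C_\ep$ for
some integer $\tau\ge1$ and some $\psi\in\Psi_\tau$ obeying \eqref{energy}.
Adding a constant $a$ to $u_s$ corresponds to a dilation which multiplies
volumes by $e^{Nd_Na}$. Hence, by Lemma~\ref{john},
$$\vol(X_{N,t})\le\sum_{\tau\ge1}e^{C_\ep\tau}\,
e^{-Nd_N[(1+c)t+c\tau-C]}\le e^{-Nd_N[(1+c)t-C]}\,,$$
provided that $N$ is large enough for that lemma and $cNd_N\ge C_\ep+1$.
Neither condition involves $t$. \qed

\section{Proof of the main results}

\subsection{Proof of Lemma \ref{key}}\label{s-key}

By \eqref{zhang}, Theorem~\ref{tail} applies with $\Lambda=0$ and any
$\la\in(\beta,\delta(L))$. If $N>\beta$ and $L^N$ is very ample, then
$F_\beta(u_s)>-\infty$ for almost all $s$, since the divisor of a general
$s$ is smooth by Bertini's theorem.

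Let $\Sigma$ be the set of unit sections with $-\infty<F_\beta(u_s)\le-t$.
For $N\gg0$, \eqref{norms} gives $0\le\sup u_s\le\frac12$ on $\Sigma$. Thus
$rs\in X_{N,t}$ whenever $s\in\Sigma$ and $-1\le\frac2N\log r\le-\frac12$.
Using \eqref{norms} again, we get
$$\vol(X_{N,t})\ge\sigma_N(\Sigma)\big(e^{-Nd_N/2}-e^{-Nd_N}\big)
\ge\sigma_N(\Sigma)\,e^{-Nd_N}\,,$$
and the lemma follows. \qed

\subsection{Volume asymptotics}

We first localize Proposition~\ref{BB}. For a Borel set $S\subset\PSH$, put
$$v_N(S)=\frac1{Nd_N}\log\vol\{s:u_s\in S\}\,.$$

\begin{lem}\label{local}
Let $L$ be big.
\begin{enumerate}
\item[(a)] If $S$ is closed and its elements are uniformly bounded above,
then $\limsup v_N(S)\le\sup_SE$.
\item[(b)] If $S$ is open, then $\liminf v_N(S)\ge\sup_SE$.
\end{enumerate}
\end{lem}

\begin{proof}
Every $u\in\PSH$ is the decreasing limit of continuous functions
$\phi_j>u$. Then $P\phi_j$ decreases to $u$, and $E(P\phi_j)$ decreases to
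$E(u)$.

(a) Let $a>\sup_SE$. The sections with $\sup u_s\le a$ have volume
$e^{Nd_Na}$. The set $S\cap\{\sup u\ge a\}$ is compact, so it is covered by
finitely many open sets $\{u:u<\phi\}$ with $\phi$ continuous and
$E(P\phi)<a$. By Proposition~\ref{BB}, $\limsup v_N(S)\le a$.

(b) Let $u\in S$, and choose a continuous $\phi>u$ with $P\phi\in S$. The
set $S'=\{w\in\PSH:w\le\phi\}\setminus S$ is closed. Its elements lie below
$P\phi$ and differ from $P\phi$, so their energy is less than $E(P\phi)$.
The superlevel sets of $E$ in $S'$ are compact, and therefore
$\sup_{S'}E<E(P\phi)$. By (a) and Proposition~\ref{BB}, the sections with
$u_s\in S'$ form a vanishing proportion of $\{s:u_s\le\phi\}$. Hence
$\liminf v_N(S)\ge E(P\phi)\ge E(u)$.
\end{proof}

We now pass to the sets
$$B_N^\beta(\eta)=\{s:\ -\infty<F_\beta(u_s)\le0,\ \ |b(\mu_s)|\le\eta\}\,.$$
For a Borel set $\ccal\subset\tcal$, put
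$$V_N(\ccal)=\frac1{Nd_N}\log\vol\Big\{s\in B_N^\beta(\eta):
\frac1N[Z_s]\in\ccal\Big\}.$$

\begin{lem}\label{global}
Assume the hypotheses of Theorem~\ref{tail}, or else assume that $L$ is big,
$\beta\le0$, $\Lambda=0$ and $\eta_0=1$. Let $0<\eta<\eta_0$. Then
$B_N^\beta(\eta)$ has finite volume for $N\gg0$, and the following hold,
where $T$ ranges over the currents with potentials in $\ecal^1$.
\begin{enumerate}
\item[(a)] If $\ccal$ is closed, then
$\limsup V_N(\ccal)\le-\inf\{D_\beta(T):T\in\ccal,\ |b(\mu_T)|\le\eta\}$.
\item[(b)] If $\ocal$ is open, then
$\liminf V_N(\ocal)\ge-\inf\{D_\beta(T):T\in\ocal,\ |b(\mu_T)|<\eta\}$.
\item[(c)] On $\{T:|b(\mu_T)|\le\eta\}$, the functional $D_\beta$ is bounded
below and has compact sublevel sets.
\end{enumerate}
\end{lem}

\begin{proof}
We claim that there are $c,C>0$ such that for $N\gg0$ and all $t\ge0$,
\begin{equation}\label{tight}
\vol\{s\in B_N^\beta(\eta_0):\sup u_s\ge t\}\le e^{-Nd_N(ct-C)}\,.
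\end{equation}
If $\beta\le0$, this is clear because $\sup u_s$ is bounded above on
$B_N^\beta$, uniformly in $N$. If $\beta>0$ and $j\ge1$, multiplication by
$e^{-Nj/2}$ maps the part of $B_N^\beta(\eta_0)$ where
$j-1\le\sup u_s\le j$ into $X_{N,j}$. By Theorem~\ref{tail}, this part has
volume at most $e^{-Nd_N(cj-C)}$. Summing over the integers $j>t$ proves
\eqref{tight}. The case $t=0$ shows that the volume of $B_N^\beta(\eta_0)$
is finite.

(a) Let $S_t$ be the closure of the set of $u\in\PSH$ satisfying
$$\om+dd^cu\in\ccal\,,\qquad-\infty<F_\beta(u)\le0\,,\qquad
|b(\mu_u)|\le\eta\,,\qquad\sup u\le t\,.$$
By Proposition~\ref{cont}, every $u\in S_t\cap\ecal^1$ satisfies the same
conditions, and so $E(u)\le-D_\beta(\om+dd^cu)$. Apply
Lemma~\ref{local}(a) to $S_t$, bound the remaining volume by \eqref{tight},
and let $t\to\infty$.

(b) Let $T=\om+dd^cu\in\ocal$, with $u\in\ecal^1$ and $|b(\mu_T)|<\eta$.
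Normalize $u$ by $F_\beta(u)=-\ep<0$. By Proposition~\ref{cont}, all $w$ in
a neighborhood of $u$ satisfy $-\infty<F_\beta(w)<0$, $|b(\mu_w)|<\eta$ and
$\om+dd^cw\in\ocal$. Lemma~\ref{local}(b) gives
$\liminf V_N(\ocal)\ge E(u)=-D_\beta(T)-\ep$.

(c) Let $u\in\ecal^1$ satisfy $F_\beta(u)=0$ and $|b(\mu_u)|\le\eta$, and
put $t=\sup u\ge0$. All $w$ near $u-1$ satisfy $-\infty<F_\beta(w)<0$,
$|b(\mu_w)|<\eta_0$ and $\sup w>t-2$. If $t\ge2$, then
Lemma~\ref{local}(b) and \eqref{tight} give $E(u)-1\le-c(t-2)+C$. If $t<2$,
then $E(u)\le2$. In both cases,
$$D_\beta(\om+dd^cu)=-E(u)\ge c\sup u-C'\ge-C'\,.$$
A sequence of such functions with $E\ge-a$ thus has bounded suprema, and so
has a convergent subsequence. Its limit $u$ has $E(u)\ge-a$ by upper
semicontinuity. By Proposition~\ref{cont}, $F_\beta(u)=0$ and
$|b(\mu_u)|\le\eta$.
\end{proof}

\subsection{Completion of the proofs}

\subsubsection{Proof of Theorem \ref{ldp}}
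We apply Lemma~\ref{global} with $\Lambda=0$. For $\beta>0$, this is
permitted by \eqref{zhang}. The conditions on $b$ are then empty, and for
$N\gg0$ the set $B_N^\beta(\eta)$ differs from $B_N^\beta$ by a null set
(see \S\ref{s-key}). Part (c) gives the assertions on $D_\beta$. Parts (a)
and (b) with $\ccal=\ocal=\tcal$ give the limit of the volumes. Subtracting
this limit in (a) and (b) gives the upper and lower bounds of the large
deviation principle. \qed

\subsubsection{Proof of Theorem \ref{threshold} and Corollary \ref{klt}}
Theorem~\ref{ldp} shows that $\liminf\beta_N\ge\delta(L)$. By
\eqref{delta}, it remains to prove that $\beta_N\le\delta_N(L)$.

Fix $N$ and let $\beta>\delta_N(L)$. There are a basis $\{S_j\}$ and a
prime divisor $Y\subset M'$ such that the numbers
$a_j=\operatorname{ord}_Y\pi^*S_j$ and $A=A(Y)$ satisfy
$\sum a_j>Nd_NA/\beta$. Near a general point of $Y$, choose coordinates $w$
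with $Y=\{w_1=0\}$, so that on the unit polydisk
$$|\pi^*S_j|\le C|w_1|^{a_j}\,,\qquad\pi^*\mu\ge c\,|w_1|^{2A-2}\,dw\,.$$
Here $dw$ is Lebesgue measure, and the constants may depend on $N$.

Let $0<r<1$ and $R>0$. If $s=\sum c_jS_j$ with $|c_j|\le Rr^{-a_j}$, then
$|\pi^*s|\le CR$ where $|w_1|<r$. Therefore
$\int|s|^{-2\beta/N}d\mu\ge cR^{-2\beta/N}r^{2A}$. Taking
$R=c'r^{NA/\beta}$ with $c'$ small, we see that all these sections lie in
$B_N^\beta$. Hence
$$\vol(B_N^\beta)\ge c''\,r^{2(Nd_NA/\beta-\sum a_j)}\to\infty
\qquad\text{as }r\to0\,.$$
This proves the theorem.

For the corollary, take $\beta=Nd_N/n$ in \eqref{polar}. The integral
becomes
$$\int\!\!\int_{M^n}\prod_{j=1}^n|s(z_j)|_{h^N}^{-2d_N/n}\,
d\mu(z_1)\cdots d\mu(z_n)\,d\sigma_N(s)\,,$$
which is finite exactly when the pair is klt. So the pair is klt if
$Nd_N/n<\beta_N$, and it is not klt if $Nd_N/n>\beta_N$. \qed

\subsubsection{Proof of Theorem \ref{main} and Corollary \ref{volumes}}
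If $M$ is of general type, Theorem~\ref{ldp} applies to $(K_M,-1)$. If $M$
is a K-stable Fano manifold, it applies to $(K_M^{-1},1)$, since
$\delta(K_M^{-1})>1$. In both cases $\om_\KE$ is the unique minimizer of
the Ding functional. We may assume that $\ocal$ is open. Since the sublevel
sets are compact, the rate function has a positive lower bound on
$\tcal\setminus\ocal$. As $Nd_N/N^{m+1}$ has a positive limit, the estimate
follows. If $M$ is Fano and not K-semistable, then $\delta(K_M^{-1})<1$,
and so $\beta_N<1$ for $N\gg0$ by Theorem~\ref{threshold}.

For the corollary, note that
$$\frac1N\vol_{2m-2}(Z_s\cap U)
=\int_U\frac1N[Z_s]\wedge\frac{\om_\KE^{m-1}}{(m-1)!}\,.$$
Since $\partial U$ has measure zero, the function
$T\mapsto\int_UT\wedge\om_\KE^{m-1}/(m-1)!$ on $\tcal$ is continuous at
$\om_\KE$, where its value is $m\vol_{2m}(U)$. By Proposition~\ref{cont},
$T\mapsto\mu_T$ is also continuous at $\om_\KE$, and its value there is
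$\mu_\KE$ by the K\"ahler--Einstein equation. Both inequalities therefore
hold when $\frac1N[Z_s]$ lies in a suitable neighborhood of $\om_\KE$. For
the hole estimate, take $U$ to be a small ball in the given open set. \qed

\subsubsection{Proof of Theorem \ref{aut}}\label{s-aut}
Here $L=K_M^{-1}$, $\beta=1$, and $\om$ is the Ricci form of $\mu$. We need
two facts about the condition $b(\nu)=0$. They are also treated in
\cite[\S3]{ABS}, and we include the short proofs.

\smallskip\noindent\emph{Measures with $b(\nu)=0$.}
For $g\in G$, define $\phi_g$ by $g^*\mu=e^{-\phi_g}\mu$. Then
$$g^*\om=\om+dd^c\phi_g\,,\qquad\phi_{g'g}=\phi_{g'}\circ g+\phi_g\,,\qquad
\phi_g=0\ \text{ for }g\in\Gamma\,.$$
By Matsushima's theorem \cite{Ma}, $G$ is reductive, and the stabilizer of
a K\"ahler--Einstein metric is a maximal compact subgroup. In particular
$G=\Gamma\exp(i\Lie\Gamma)$.

For $0\ne\xi\in\Lie\Gamma$, let $g_t=\exp(it\xi)$ and
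$\theta_\xi=\frac d{dt}\phi_{g_t}|_{t=0}$. The functions $\theta_\xi$ are
the non-zero elements of $\Lambda$, and $g_t$ is the gradient flow of a
positive multiple of $\theta_\xi$. Since
$\frac d{dt}\phi_{g_t}=\theta_\xi\circ g_t$, the function
$t\mapsto\phi_{g_t}(z)$ is convex, and strictly so if $\xi(z)\ne0$. Thus
$\phi_{g_1}>\theta_\xi$ almost everywhere. For an absolutely continuous
probability measure $\nu$, it follows that
\begin{equation}\label{KN}
b(\nu)=0\quad\Longrightarrow\quad\int_M\phi_g\,d\nu>0\quad\forall\
g\in G\setminus\Gamma\,.
\end{equation}

Now let $\nu$ be any probability measure with almost everywhere positive
density, and put $k(g)=\int\phi_g\,d\nu$. The limit of $\phi_{g_t}/t$ as
$t\to+\infty$ is at least $\theta_\xi$, by convexity. It is non-negative
almost everywhere, by Fatou's lemma and $\int e^{-\phi_{g_t}}d\mu=1$. Since
$\theta_\xi>0$ on an open set, $k(g_t)\to+\infty$. The function
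$\xi\mapsto k(\exp i\xi)$ is continuous and convex on rays, so it is proper,
and $k$ attains its minimum on $G$.

We have $k(g'g)-k(g)=\int\phi_{g'}\,d(g_*\nu)$. By differentiation and
\eqref{KN}, $g$ minimizes $k$ if and only if $b(g_*\nu)=0$, and these $g$
form one coset $\Gamma g$. The case $\nu=\mu_s$ justifies the remark
following Theorem~\ref{aut}. Taking $\nu$ to be a K\"ahler--Einstein volume
measure and using \cite{BM}, we see that the K\"ahler--Einstein metrics with
$b=0$ form one $\Gamma$-orbit, and that their stabilizers lie in $\Gamma$.
These stabilizers are maximal compact, so they equal $\Gamma$. Thus the
metric $\om_\KE$ in the theorem exists and is unique.

\smallskip\noindent\emph{Verification of \eqref{hyp}.}
Let $G$ act on $\hcal$ by $\psi^g=\psi\circ g+\phi_g$. Then
$F_1(\psi^g)=F_1(\psi)$. Since $\MA(\psi^g)=g^*\MA(\psi)$, the difference
$E(\psi^g)-E(\psi)$ does not depend on $\psi$. It vanishes because $D_1$ is
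bounded below. Therefore
$$E^*(g_*\nu)=E^*(\nu)+\int_M\phi_g\,d\nu\,.$$
By \eqref{KN}, $\inf_gE^*(g_*\nu)=E^*(\nu)$ whenever $b(\nu)=0$.

By Yau's theorem, each smooth positive $\nu\in\pcal$ is of the form
$\MA(\psi)$. In terms of Aubin's functionals,
$E^*(\nu)=(I-J)(\psi)\le mJ(\psi)$, and $\Ent(\nu)-E^*(\nu)$ is the
K-energy of $\psi$ up to an additive constant \cite{BBEGZ}. Darvas and
Rubinstein \cite[Theorem 2.4]{DR} proved that on a K\"ahler--Einstein Fano
manifold, the K-energy is at least $a\inf_gJ(\psi^g)-C$ for some $a>0$.
Hence
$$\Ent(\nu)-E^*(\nu)\ge\frac am\inf_{g\in G}E^*(g_*\nu)-C\,.$$
This gives \eqref{hyp} with $\la=1+a/m>1$ when $\nu$ is smooth and positive.

For general $\nu=f\mu\in\pcal$ with $b(\nu)=0$, choose uniformly bounded,
smooth, positive probability densities $f_j$ tending to $f$ in $L^1$. Put
$b_j=b(f_j\mu)$, so that $b_j\to0$. The measures
$(f_j+|b_j|-b_j)\mu/(1+|b_j|)$ are smooth and positive, have $b=0$, and
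tend to $\nu$. Their entropies converge to $\Ent(\nu)$, and $E^*$ is lower
semicontinuous. So \eqref{hyp} holds for $\nu$.

\smallskip\noindent\emph{Conclusion.}
Lemma~\ref{global} now applies. We may assume that $\ocal$ is open, and we
put $\ccal=\tcal\setminus\ocal$. By part (c), the sets
$$\{T\in\ccal:\ D_1(T)\le\min D_1,\ |b(\mu_T)|\le\eta\}\,,\qquad
0<\eta<\eta_0\,,$$
are compact. Their intersection is empty, by the uniqueness of $\om_\KE$.
Hence they are empty for all small $\eta$. For such $\eta$, parts (a) and
(c) give $\limsup V_N(\ccal)<-\min D_1$. On the other hand, part (b) gives
$\liminf V_N(\tcal)\ge-D_1(\om_\KE)=-\min D_1$. Dividing the two volumes
completes the proof. \qed

\end{document}
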